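# Repeated Dollar Auctions: How Much Side Information Is Enough?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Waniek, Tran-Thanh and Michalak showed that an oracle reporting on unplayed strategies improves the regret bound for repeated dollar auctions, but they did not limit its use. We determine how many of its answers are needed. In each round the learner sees $m$ plays: one real auction and $m-1$ queries of her choice. The opponent is oblivious, and strategies depend only on the two standing bids. The budget $b$ is large and lies between the stake and a constant multiple of it.

If the oracle shows whole bid sequences, then reducing the average regret to a small fixed fraction of the stake takes $\exp(\Theta(b/\sqrt m))$ rounds, for all $m\le b^2/\ln^2 b$. Whether it shows bid sequences or only final bids, the best coefficient $C$ in a regret bound $C\sqrt T$ for $T$ rounds is $\exp(\Theta(\min\{b,b^2/m\}))$, for all $m\le b^2/\ln b$. Thus polynomial learning time and a polynomial coefficient require different numbers of queries.

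**CCS Concepts:** Theory of computation → Regret bounds; Algorithmic game theory.

**Keywords:** dollar auction; side observations; minimax regret; query complexity

## 1. INTRODUCTION

A party to a recurring conflict learns from each encounter only how its rival answered the moves that were actually made. Intelligence can tell it how the rival would have answered other moves. Such information is scarce, so it matters how much of it is needed.

Shubik's dollar auction [14] is a standard model of escalating conflict. Two players outbid each other for a stake, and both pay their last bids. O'Neill [11] solved the single auction with limited budgets. Waniek, Tran-Thanh and Michalak [16] treated the repeated auction as an adversarial bandit problem and obtained regret $\tilde O(\sqrt{|\mathcal S_0|T})$ for a strategy set $\mathcal S_0$. They then added an oracle that reveals the outcome of each unplayed strategy with probability $v\ge|\mathcal S_0|^{-1/10}$, and improved the bound to $\tilde O(|\mathcal S_0|^{1/4}\sqrt T)$.

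With budget $b$, the set of all strategies has size $\exp(\Theta(b^2\ln b))$. For this set, both the improved coefficient and the number of answers per round are enormous. At the other extreme, about $b^2/2$ well-chosen queries reveal everything relevant about the opponent's current strategy. We ask what can be achieved with fewer.

We let the learner see $m$ plays per round and compete with all strategies. The opponent fixes his sequence of strategies in advance. As in [16], a strategy maps the two standing bids to the next bid. Our bounds hold for stakes $s\le b$. When $b=O(s)$ and $b$ is large, they give the following.

- **Learning time.** Suppose that the oracle shows whole bid sequences. For fixed $\varepsilon<1/12$ and $m\le b^2/\ln^2b$, reaching average regret $\varepsilon s$ takes $\exp(\Theta(b/\sqrt m))$ rounds.
- **Dependence on accuracy.** For the same oracle, if $m\ge b$ and $5\le\ln(1/\varepsilon)\le b^2/(m\ln^2b)$, it takes $\exp(\Theta(b\sqrt{\ln(1/\varepsilon)/m}))$ rounds.
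- **The coefficient of $\sqrt T$.** For $m\le b^2/\ln b$, the best coefficient is $\exp(\Theta(\min\{b,b^2/m\}))$, whether the oracle shows bid sequences or only final bids.

For example, with $m=b$ and bid sequences, learning begins after $\exp(\Theta(\sqrt b))$ rounds. Yet every bound of the form $C\sqrt T$ still needs $C=\exp(\Theta(b))$, as it does with no oracle. We also show that final bids alone give much slower learning at $m=b$, and that $b^{\Omega(s)}$ answers about freshly drawn random strategies still leave the learning time exponential.

Section 2 sets out the model and Section 3 constructs the hard opponent. Sections 4, 5 and 6 treat the three kinds of oracle. Section 7 discusses earlier work, Section 8 lists the remaining gaps, and the Appendix collects notation.

## 2. PRELIMINARIES

This section defines the auction, the oracles, and the learning rule used in our upper bounds.

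### 2.1 The Dollar Auction

We use the rules of [16]. The stake $s$ and the common budget $b$ are integers with $1\le s\le b$ and $b\ge2$. The states are
$$X_b=\{(x,y):0\le x<y<b\}\cup\{(0,0)\},$$
where $x$ is the mover's last bid and $y$ is the rival's. A *strategy* is a map $f:X_b\to\{0,\dots,b\}$ with $f(x,y)\ge y$, where $f(x,y)=y$ means passing. The set $\mathcal S$ of all strategies satisfies $\ln|\mathcal S|\le b^2\ln(b+1)$.

A public coin selects the starter, who may hand over the first move by choosing $f(0,0)=0$. If both players decline, both get zero. Otherwise the auction ends with a pass or a bid of $b$. The higher bidder receives $s$, and both pay their last bids. We write $\pi(f,g)$ for the learner's profit when she plays $f$ against $g$, suppressing the coin.

We view the opponent's strategy $g$ as a table and call its states *entries*. An entry $(y,z)$ with $z>y$ has *level* $y$ and *length* $z-y$. The entry $(0,0)$ has level $-1$ and length $0$. There are thus $b$ levels, $-1,\dots,b-2$. Let $\Gamma(f)$ be the set of entries consulted when $f$ plays against $g$. Two properties follow from the rules.

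**(P1)** A play consults at most one entry per level, in increasing order. Which entry it consults at level $y$, if any, is determined by $f$, the coin, and the values of the entries it consulted at lower levels.

**(P2)** If $(y,z)\in\Gamma(f)$ has positive length, then all later entries of $\Gamma(f)$ have level greater than $z$. In particular, $\Gamma(f)$ has total length at most $b$.

### 2.2 The Oracle Model

The opponent fixes $g_1,\dots,g_T\in\mathcal S$ in advance. In round $t$ the learner picks $f_t\in\mathcal S$, earns $\pi(f_t,g_t)$ and sees all the bids. This includes the information about prefix strategies used in [16].

She may then submit up to $m-1$ strategies, adaptively. Each is run against $g_t$ with the same starter, at no cost. A *transcript oracle* returns the whole bid sequence. An *outcome oracle* returns only the two final bids. The regret is
$$\max_{f\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big(\pi(f,g_t)-\pi(f_t,g_t)\big).$$

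Let $U^{\rm tr}(m,T)\le U^{\rm out}(m,T)$ be the minimax regrets for the two oracles. With either superscript, define the *learning time* and the *coefficient* by
$$T_\varepsilon(m)=\min\{T\ge1:U(m,T)\le\varepsilon sT\},\qquad C(m)=\sup_{T\ge1}\frac{U(m,T)}{\sqrt T}.$$
Both are nonincreasing in $m$. We place no limit on computation.

### 2.3 Exponential Weights

Within a round, let $\ell(f)=(s-\pi(f,g))/(2b)\in[0,1]$.

**LEMMA 1.** *Suppose that for every distribution $p$ of full support on $\mathcal S$, the learner can play $F\sim p$, make her queries, and compute numbers $\hat\ell(f)\ge0$ such that, for every $g$ and starter,*
$$\mathbb E\hat\ell(f)\le\ell(f)\ \text{ for all }f,\qquad \sum_fp(f)\big(\ell(f)-\mathbb E\hat\ell(f)\big)\le\zeta,\qquad\sum_fp(f)\,\mathbb E\hat\ell(f)^2\le V.$$
*Then she can guarantee regret at most $2b\big(\zeta T+\sqrt{2VT\ln|\mathcal S|}\big)$.*

PROOF. Use $p_t(f)\propto\exp(-\eta\sum_{t'<t}\hat\ell_{t'}(f))$. For nonnegative losses and every $f$, exponential weights satisfies [6, proof of Theorem 3.1]
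$$\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(f)\le\frac{\ln|\mathcal S|}\eta+\frac\eta2\sum_t\langle p_t,\hat\ell_t^2\rangle.$$
Take expectations, apply the three assumptions, and optimise $\eta$. □

## 3. AUCTION AGAINST A PARITY OPPONENT

Our opponent stores a running parity in his bid, in the spirit of the hard instances of [1, 15]. We add two features that defeat queries. First, a rise of $O(w)$ in the price hides $w^2$ independent bits. Second, he sometimes concedes early, which cuts a query short.

### 3.1 Model Description

Fix integers $n\ge1$ and $w\ge2$ with $14nw\le s$, and fix $\delta\in[0,1/2]$. Put $a_i=(i-1)(4w+3)$ and $\rho=(1-\delta)^n$.

A *cell* of block $i\in[n]$ is a triple $e=(i,u,u')$ with $u,u'\in[w]$. Each cell has a bit $\beta(e)$ and may be marked as an *exit*. There is one further bit $\sigma$. These data define a strategy $g$ as follows.

We set $g(0,0)=0$. Block $i$ begins with the opponent's standing bid equal to $a_i+c$, where $c\in\{0,1\}$. Initially $i=1$ and $c=0$. A block has four moves.

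1. The learner bids $a_i+2+u$ for some $u\in[w]$.
2. The opponent bids $a_i+w+1+2u+c$.
3. The learner bids $a_i+3w+2+u'$ for some $u'\in[w]$. This *opens* the cell $e=(i,u,u')$.
4. The opponent bids $a_{i+1}+2$ if $e$ is an exit, and $a_{i+1}+(c\oplus\beta(e))$ otherwise.

After an exit in block $i$, the learner bids $a_{i+1}+3$ and the opponent passes. If no exit occurs, the opponent reaches a bid $a_{n+1}+c$. The learner then takes the *final test* by bidding $a_{n+1}+3$. The opponent passes if $c=\sigma$ and bids $b$ otherwise.

We call the learner's bids listed above *legal*. In every other state the opponent bids $b$. His own last bid determines the block, the step and $c$, and in step 4 it also determines $u$. Hence $g\in\mathcal S$. All legal bids are at most $n(4w+3)+3\le7nw\le s/2$.

Under the law $\mathbb P_0$, each cell is an exit with probability $\delta$, all bits are uniform, and everything is independent. A *key* $\kappa$ consists of one cell from each block, so there are $w^{2n}$ keys. For $\gamma\in(0,1/4]$, define $\mathbb P_\kappa$ by
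$$\frac{d\mathbb P_\kappa}{d\mathbb P_0}=1+2\gamma\chi_\kappa,\qquad\chi_\kappa=(-1)^{\sigma+\sum_{e\in\kappa}\beta(e)}.$$
The opponent fixes a key and draws $g_1,\dots,g_T$ independently from $\mathbb P_\kappa$.

### 3.2 Regret Analysis

The learner's *view* of a round is everything she sees in it, including her own random choices. The next lemma applies to any kind of oracle.

**LEMMA 2.** *Suppose that in every round, whatever the past,*
$$\frac1{w^{2n}}\sum_\kappa\mathbb E_0\Big[\mathbb E_0[\chi_\kappa\mid\text{view}]^2\Big]\le\theta.\tag{1}$$
*Then some sequence $g_1,\dots,g_T$ forces regret at least $\frac{s\rho}{12}\min\{T,\sqrt{T/\theta}\}$.*

PROOF. We first compare profits. Under $\mathbb P_0$, all ways of bidding legally have the same expected profit $\bar\pi$. Indeed, the exit probabilities and the final payments do not depend on the chosen cells, and the final test is a fair coin.

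From any legally reached position, continuing legally wins with probability at least $1/2$ and costs at most $s/2$ in total. Its expected profit is therefore nonnegative. Passing or bidding illegally yields at most $0$, since $s\le b$. Thus $\mathbb E_0\pi(f,g)\le\bar\pi$ for every $f$.

Let $r_\kappa(f)$ be the $\mathbb P_0$-probability that $f$ takes the final test after opening exactly the cells of $\kappa$. Then $\sum_\kappa r_\kappa(f)\le\rho$. On that event, $\chi_\kappa=1$ exactly when $f$ wins. Outside it, $\chi_\kappa$ has mean zero given the transcript. Hence
$$\mathbb E_\kappa\pi(f,g)=\mathbb E_0\pi(f,g)+\gamma s\,r_\kappa(f).$$
The legal strategy that follows $\kappa$ belongs to $\mathcal S$ and earns $\bar\pi+\gamma s\rho$. The learner's expected regret against it is at least
$$\gamma s\rho T\,(1-\mathbb E_\kappa Y_\kappa),\qquad Y_\kappa=\frac1{\rho T}\sum_tr_\kappa(f_t).$$
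Here $Y_\kappa\ge0$ and $\sum_\kappa Y_\kappa\le1$. So the average of $\mathbb E_0Y_\kappa$ over keys is at most $1/4$.

Next we bound the information gained. Given the past, the likelihood ratio of a view is $1+x$, where $x=2\gamma\,\mathbb E_0[\chi_\kappa\mid\text{view}]$. We have $|x|\le1/2$, $\mathbb E_0x=0$ and $-\ln(1+x)\le-x+x^2$. By the chain rule and (1), the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_\kappa)$ between the laws of the whole history averages at most $4\gamma^2T\theta$ over keys.

By Pinsker's and Jensen's inequalities, the average of $\mathbb E_\kappa Y_\kappa$ is at most $1/4+\gamma\sqrt{2T\theta}$. For $\gamma=\frac14\min\{1,(T\theta)^{-1/2}\}$ this is below $2/3$. So some key gives expected regret at least $\gamma s\rho T/3$, and hence so does some fixed sequence. □

**THEOREM 3.** *Let $n,w,\delta$ be as in Section 3.1. Then*
$$U^{\rm tr}(m,T)\ge\frac s{12}(1-\delta)^n\min\{T,\sqrt{T/\theta}\}$$
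*holds with $\theta=(m/w^2)^n$. If $\delta>0$, it also holds with $\theta=\big(\frac{m+n}{\delta nw^2}\big)^n$.*

PROOF. Enlarge the view by revealing $\sigma$, together with the bit and exit status of every opened cell. By Jensen's inequality this cannot decrease the left side of (1). Given the enlarged view, the unopened bits are independent and uniform. So $\chi_\kappa$ has conditional mean zero unless all cells of $\kappa$ were opened. If $N_i$ distinct cells were opened in block $i$, the left side of (1) is at most
$$\mathbb E_0\prod_{i=1}^n\frac{N_i}{w^2}.\tag{2}$$
Each play opens at most one cell per block, so $N_i\le m$. This proves the first claim.

For the second, list the cells in the order in which they are first opened. Each is an exit with probability $\delta$, independently of the past. A play opens no further cell after an exit. Hence $N=\sum_iN_i$ is stochastically dominated by the time $N^*$ of the $m$-th success in independent Bernoulli($\delta$) trials. The rising factorial moment of this negative binomial variable is
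$$\mathbb E\big[N^*(N^*+1)\cdots(N^*+n-1)\big]=\frac{m(m+1)\cdots(m+n-1)}{\delta^n}.$$
Thus $\mathbb E_0N^n\le((m+n)/\delta)^n$. Now use $\prod_iN_i\le(N/n)^n$ in (2) and apply Lemma 2. □

Three choices of the parameters give the bounds that we need.

**COROLLARY 4.** *Each of the following holds provided that its $n$ is at least $1$.*

*(a) Let $n=\lfloor s/(42\sqrt m)\rfloor$. Then $U^{\rm tr}(m,T)\ge sT/12$ for all $T\le4^n$.*

*(b) Let $m\ge s$ and $\lambda>0$, and suppose that $n=\lfloor s\sqrt{\lambda/m}/80\rfloor\ge\lambda$. Then $U^{\rm tr}(m,T)\ge e^{-\lambda}sT/12$ for all $T\le4^n$.*

*(c) Let $n=\lfloor\min\{s/140,\ s^2/(140^2m)\}\rfloor$. Then $U^{\rm tr}(m,T)\ge2^ns\sqrt T/12$ for all $T\ge16^n$.*

PROOF. (a) Take $\delta=0$ and $w=\lceil2\sqrt m\rceil\le3\sqrt m$. Then $14nw\le s$ and $\theta\le4^{-n}$.

(b) Take $\delta=\lambda/(2n)$ and $w=\lceil3\sqrt{(m+n)/\lambda}\rceil\le4\sqrt{(m+n)/\lambda}$. From $\lambda\le n$ we get $n\le s^2/(6400m)\le m$. Hence $14nw\le56n\sqrt{2m/\lambda}\le s$. Moreover $(1-\delta)^n\ge e^{-\lambda}$ and $\theta\le(2/9)^n\le4^{-n}$.

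(c) Take $\delta=1/2$ and $w=\lceil6\sqrt{(m+n)/n}\rceil\le7\sqrt{(m+n)/n}$. Then $14nw\le98\sqrt{n(m+n)}\le s$ and $\theta\le16^{-n}$. Theorem 3 gives $\frac s{12}2^{-n}4^n\sqrt T$. □

## 4. BIDDING WITH A TRANSCRIPT ORACLE

We now match parts (a) and (b) of Corollary 4. The learner queries *decoys* drawn from the same distribution as her real strategy. She keeps the set of consulted entries but discards which play consulted which. This set determines the loss of every strategy whose play can be spliced together from the observed ones. It also says little about which strategy was the real one, so the importance weights are small.

### 4.1 The Decoy Algorithm

Fix an integer $\Lambda\ge1$ and put
$$L=\lceil b/\Lambda\rceil,\qquad k=\lceil m/(6\Lambda)\rceil,\qquad h=4L/\sqrt k+4\ln(2b).$$
Split the levels into at most $\Lambda$ *segments*, each consisting of at most $L$ consecutive levels.

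The algorithm builds a *record* in stages. If the real strategy becomes too easy to tell from its decoys, the stage stops and new decoys are drawn. Throughout this section $g$ and the starter are fixed. Probabilities inside a stage are conditional on the record of the earlier stages.

**Algorithm 1 (one round).** Play $F\sim p$. Set $a=-1$ and $q=p$. Repeat the following stage until $a=b-1$, but at most $6\Lambda$ times.

1. Let $a'$ be the last level of the segment containing $a$. Put $F_1=F$. Draw $F_2,\dots,F_k$ independently from $q$ and query them.
2. For $a-1\le y\le a'$, let $D_y$ be the set of entries of $\Gamma(F_1)\cup\dots\cup\Gamma(F_k)$ with levels in $[a,y]$. For $f$ in the support of $q$, put $Z_y(f)=\mathbb P(F=f\mid D_y)/q(f)$.
3. Let $\tau$ be the first $y\in[a,a']$ with $Z_y(F)>e^h$. If there is none, put $\tau=a'+1$ and call the stage *successful*.
4. Append $(\tau,D_{\tau-1})$ to the record. Replace $q$ by the law of $F$ given the new record, and set $a=\tau$.

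The round is *complete* if it ends with $a=b-1$. In that case output $\hat\ell(f)=\ell(f)q(f)/p(f)$. Otherwise output $\hat\ell=0$.

The algorithm makes at most $6\Lambda(k-1)\le m-1$ queries. Given the earlier record, $F_1,\dots,F_k$ are independent with law $q$. The conditional probabilities above are defined using $g$, so we must check that the learner can compute them.

**LEMMA 5.** *The learner can carry out Algorithm 1. Before and after each stage, every strategy in the support of $q$ consults only recorded entries below level $a$.*

PROOF. We use induction on the stages. The claim about the support is trivial at the start. The learner knows the value of every entry in the record and in the realised sets $D_y$, since these occur in transcripts she has seen.

Let $d$ be the realised value of $D_{y-1}$. Given any $k$-tuple from the support of $q$, she can simulate its plays level by level. She stops if the entries consulted at some level in $[a,y-1]$ differ from those of $d$. By (P1) and the induction hypothesis, this uses only known values. So she can list all tuples that give $D_{y-1}=d$, with their probabilities.

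If $y\le a'$, then (P1) also lets her compute $D_y$ for each listed tuple. Since $D_y$ determines $D_{y-1}$, she obtains the function $Z_y$ at every value of $D_y$ that extends $d$.

Doing this for $y=a,a+1,\dots$, she finds $\tau$. She can also decide which tuples would have produced the same pair $(\tau,D_{\tau-1})$. Bayes' rule then gives the new $q$.

Every strategy in the new support is the first member of such a tuple, so it consults only recorded entries below level $\tau$. In a complete round, she therefore knows $\ell(f)$ whenever $q(f)>0$. □

### 4.2 Regret Analysis

The next lemma is the source of the square root of $m$.

**LEMMA 6.** *Given the earlier record, a stage is successful with probability at least $1/2$.*

PROOF. We count the possible values of $D=D_{a'}$. For each of the $k$ plays, set aside the last entry it consults in $[a,a']$, if there is one. This can be done in at most $b^{2k}$ ways.

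By (P2), the remaining entries of each play have total length at most $L$. Their union therefore has total length at most $kL$. In this range of levels there are at most $L$ entries of each positive length, and at most one of length zero. For every $\mu>0$, the number of possible unions is at most
$$2e^{\mu kL}\prod_{j\ge1}(1+e^{-\mu j})^L\le2\exp(\mu kL+L/\mu).$$
Taking $\mu=1/\sqrt k$ bounds the entropy of $D$:
$$H(D)\le2L\sqrt k+2k\ln b+\ln2.$$

The $F_j$ are independent, and $D$ is a symmetric function of them. Hence
$$k\,I(F;D)=\sum_jI(F_j;D)\le I(F_1,\dots,F_k;D)\le H(D).$$
It follows that $I(F;D)+\ln2\le h/2$.

Let $\mathbb P$ be the joint law of $(F,D)$ and let $\mathbb Q$ be the product of its marginals. The failure event $A=\{\tau\le a'\}$ is a function of $(F,D)$. For $y\le a'$, the event $\{\tau=y\}$ depends only on $(F,D_y)$. On this event, the ratio of the laws of $(F,D_y)$ under $\mathbb P$ and $\mathbb Q$ is $Z_y(F)>e^h$. Summing over $y$ gives $\mathbb Q(A)\le e^{-h}$. By data processing,
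$$I(F;D)=\mathrm{KL}(\mathbb P\|\mathbb Q)\ge h\,\mathbb P(A)-\ln2.$$
Thus $\mathbb P(A)\le1/2$. □

**THEOREM 7.** *For all integers $m,T,\Lambda\ge1$,*
$$U^{\rm tr}(m,T)\le2b\Big(e^{-\Lambda}T+(2b)^{24\Lambda}\,e^{30b\sqrt{\Lambda/m}}\sqrt{2T\ln|\mathcal S|}\Big).$$

PROOF. We verify the conditions of Lemma 1. Let $q^*$ be the final value of $q$. Completeness is determined by the record, so
$$\mathbb E\hat\ell(f)=\ell(f)\,\mathbb P(\text{complete}\mid F=f)\le\ell(f).$$
The $p$-weighted bias is thus at most the probability of an incomplete round. Such a round has fewer than $\Lambda$ successes in $6\Lambda$ stages. By Lemma 6, comparison with a binomial variable, and Hoeffding's inequality, this has probability at most $e^{-4\Lambda/3}$. We may take $\zeta=e^{-\Lambda}$.

For the second moment,
$$\sum_fp(f)\,\mathbb E\hat\ell(f)^2\le\mathbb E\sum_f\frac{q^*(f)^2}{p(f)}=\mathbb E\,\frac{q^*(F)}{p(F)}.$$
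Consider a stage that appends $(y,d)$ and replaces $q$ by $q'$. The definition of $\tau$ gives $Z_{y-1}(F)\le e^h$. This includes the case $y=a$, since $Z_{a-1}=1$. By Bayes' rule,
$$\frac{q'(F)}{q(F)}\le\frac{Z_{y-1}(F)}{\mathbb P(\tau=y\mid D_{y-1}=d)}\le\frac{e^h}{\mathbb P(\tau=y\mid D_{y-1}=d)}=:W.$$
The bound $W$ is a function of the record. Given the earlier record,
$$\mathbb EW\le e^h\sum_{y=a}^{a'+1}\sum_d\mathbb P(D_{y-1}=d)\le(L+1)e^h\le2be^h.$$

The ratio $q^*(F)/p(F)$ is at most the product of the bounds $W$ over the stages. We may therefore take $V=(2be^h)^{6\Lambda}$. Using $L\le b/\Lambda+1$ and $k\ge m/(6\Lambda)$,
$$\ln V\le\frac{24b}{\sqrt k}+24\Lambda+30\Lambda\ln(2b)\le60b\sqrt{\Lambda/m}+48\Lambda\ln(2b).$$
Lemma 1 completes the proof. □

**COROLLARY 8.** *Let $s\le b\le c_0s$ for a constant $c_0$, and let $b$ be sufficiently large.*

*(a) For fixed $\varepsilon\in(0,1/12)$ and $1\le m\le b^2/\ln^2b$,*
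$$\ln T^{\rm tr}_\varepsilon(m)=\Theta(b/\sqrt m).$$

*(b) For $m\ge b$ and $5\le\ln(1/\varepsilon)\le b^2/(m\ln^2b)$,*
$$\ln T^{\rm tr}_\varepsilon(m)=\Theta\Big(b\sqrt{\ln(1/\varepsilon)/m}\Big).$$

*The implied constants depend only on $c_0$, and in (a) also on $\varepsilon$.*

PROOF. Theorem 7 with $\Lambda=\lceil\ln(4b/(\varepsilon s))\rceil$ gives
$$\ln T^{\rm tr}_\varepsilon(m)=O\big(b\sqrt{\Lambda/m}+\Lambda\ln b\big).$$
In both ranges, the second term is at most a constant multiple of the first.

The lower bound in (a) is Corollary 4(a). For (b), apply Corollary 4(b) with $\lambda=\frac12\ln(1/\varepsilon)$. Here $n=\Omega(\lambda\ln b)$, so $n\ge\lambda$ for large $b$. Also $e^{-\lambda}/12>\varepsilon$, because $\varepsilon<1/144$. □

In the setting of (a), the learning time is therefore polynomial in $b$ exactly when $m=\Omega(b^2/\ln^2b)$.

## 5. BIDDING WITH AN OUTCOME ORACLE

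We next consider an oracle that reports only how each queried auction ends. For the coefficient of $\sqrt T$ it is as good as the transcript oracle, up to constants in the exponent. For the learning time it is much weaker.

### 5.1 Reading Single Entries

Suppose that some play reaches an entry while consulting only entries of known value beforehand. Then one outcome query reveals the value of that entry. The learner submits the strategy that makes the bids leading to it and passes everywhere else. The opponent's final bid shows whether he passed there and, if not, what he bid.

### 5.2 Regret Analysis

**THEOREM 9.** *For all $m,T\ge1$,*
$$U^{\rm out}(m,T)\le4b\,e^{3\min\{b,\,b^2/m\}}\sqrt{T\ln|\mathcal S|}.$$

PROOF. We give unbiased estimators with $V\le2e^{6\min\{b,b^2/m\}}$ and apply Lemma 1 with $\zeta=0$.

If $m<8b$, make no queries. Let $B$ be the set of strategies consistent with the real transcript, and put $\hat\ell(f)=\ell(F)\mathbf 1[f\in B]/p(B)$. Its weighted second moment is at most the number of possible transcripts. Given $g$ and the starter, a transcript is determined by the set of the learner's bids, counting an initial refusal as the bid $0$. So we may take $V=2^{b+1}$. This suffices because $\min\{b,b^2/m\}\ge b/8$.

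If $m\ge8b$, put $\mu=4b/m$. Form a random set $R$ by including each entry independently, with probability $e^{-\mu j}$ if its length is $j$. Then $\mathbb E|R|\le1+b/\mu=1+m/4$.

Let $\Gamma$ be the entry set of any play. By (P2), $\mathbb P(\Gamma\subseteq R)\ge e^{-\mu b}$. Given this event, the expected size of $R$ is at most $1+m/4+b\le m/2$. Markov's inequality gives
$$\phi(\Gamma):=\mathbb P(\Gamma\subseteq R,\ |R|<m)\ge\tfrac12e^{-4b^2/m}.$$
The function $\phi$ does not depend on $g$.

If $|R|<m$, the learner goes through $R$ in order of level. She reads each entry that can be reached through entries already read. She can then decide for every $f$ whether $\Gamma(f)\subseteq R$, and if so she knows $\Gamma(f)$ and $\ell(f)$. The estimator
$$\hat\ell(f)=\frac{\ell(f)\,\mathbf 1[\Gamma(f)\subseteq R,\ |R|<m]}{\phi(\Gamma(f))}$$
is unbiased and has second moment at most $2e^{4b^2/m}$. □

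Together with Corollary 4(c), this determines the coefficient.

**COROLLARY 10.** *Let $s\le b=O(s)$, let $b$ be sufficiently large, and let $1\le m\le b^2/\ln b$. For either oracle,*
$$\ln C(m)=\Theta(\min\{b,\ b^2/m\}).$$

For such stakes, a regret bound $\mathrm{poly}(b)\sqrt T$ is therefore possible exactly when $m=\Omega(b^2/\ln b)$.

For the learning time we use the small-set expansion theorem [10, Section 9.5]. It states that if $A\subseteq\{0,1\}^d$ has density $\alpha$ and $\eta\in[0,1]$, then the Fourier coefficients of its indicator satisfy
$$\sum_{J\subseteq[d]}\eta^{|J|}\,\widehat{\mathbf 1_A}(J)^2\le\alpha^{2/(1+\eta)}.\tag{3}$$

**THEOREM 11.** *Let $m'=m\ln(b+1)$ and suppose that $n=\lfloor\min\{s/160,\ s^2/(160^2m')\}\rfloor\ge1$. Then $U^{\rm out}(m,T)\ge sT/12$ for all $T\le4^n$.*

PROOF. Use the parity opponent with $\delta=0$ and $w=\lceil7\sqrt{(m'+n)/n}\rceil$. Then $14nw\le112\sqrt{n(m'+n)}\le s$.

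Add $\sigma$ to the view. Fix $\sigma$, the coin, the past and the learner's random choices. The view now partitions the cube of bits $\beta$ into $M$ parts. The real auction reads at most $n$ bits, and each answer has at most $(b+1)^2$ values. Hence $\ln M\le2(m'+n)$.

Put $\eta=16/w^2<1/2$. Keys are distinct sets of $n$ coordinates. By (3), a part $A$ of density $\alpha$ contributes to the left side of (1) the amount
$$\frac1{w^{2n}\alpha}\sum_\kappa\widehat{\mathbf 1_A}(\kappa)^2\le(\eta w^2)^{-n}\alpha^{(1-\eta)/(1+\eta)}\le16^{-n}\alpha^{1-2\eta}.$$
By concavity, the sum of $\alpha^{1-2\eta}$ over the parts is at most $M^{2\eta}\le e^{64n/49}\le4^n$. So Lemma 2 applies with $\theta=4^{-n}$. □

In the setting of Corollary 8(a), Theorems 9 and 11 determine $\ln T^{\rm out}_\varepsilon(m)$ as $\min\{b,b^2/m\}$ up to a factor $O(\ln b)$. At $m=b$, outcomes require $\exp(\Omega(b/\ln b))$ rounds, whereas transcripts require only $\exp(\Theta(\sqrt b))$.

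## 6. BIDDING WITH A RANDOM ORACLE

In [16] the revealed strategies are random. We consider the version in which they are drawn afresh after each auction, and show that the ability to choose queries is essential.

**THEOREM 12.** *Suppose that the learner makes no queries, but after each auction the transcript of every $f\in\mathcal S$ is revealed independently with probability $v$. Let $s\ge56$ and $n=2\lfloor s/56\rfloor$. If $v|\mathcal S|\le(b/8)^n$, then the minimax regret is at least $sT/12$ for all $T\le2^{n-1}$.*

PROOF. Use the parity opponent with $w=2$ and $\delta=0$. At each legally reached state, a uniformly random strategy has at least $b/2$ moves, of which at most two are legal. To open a cell beyond block $n/2$, it must first make $n$ legal bids.

The probability that some revealed strategy does so is thus at most $v|\mathcal S|(4/b)^n\le2^{-n}$. If none does, then $N_i\le1$ for all $i>n/2$, and the product in (2) is at most $4^{-n/2}$. The derivation of (2) is unchanged, so Lemma 2 applies with $\theta=2^{1-n}$. □

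## 7. RELATED WORK

Our results draw on work about dollar auctions, side observations and adversarial dynamics.

### 7.1 The Dollar Auction

The game is due to Shubik [14]. O'Neill [11] analysed it with budgets, and Waniek et al. [17] with spiteful players. The repeated model and the idea of an oracle come from [16], which gives an upper bound for random side information and does not study the number of queries.

### 7.2 Bandits with Side Observations

Mannor and Shamir [9] and Alon et al. [2] bound regret through a graph of side observations. Seldin, Bartlett and Crammer [13] show that observing $m$ of $K$ unstructured arms gives regret $O(\sqrt{(K/m)T\ln K})$. There the observations divide the regret bound by $\sqrt m$. In Corollary 8(a) they divide the *logarithm* of the learning time by $\sqrt m$.

The change of measure in Lemma 2 follows Auer et al. [3]. Conditioning an estimator on the set of distinct sampled units is a classical use of the Rao–Blackwell theorem [5]. The inequality $\sum_jI(F_j;D)\le H(D)$ is familiar from direct-sum arguments [4]. The use of (3) in Theorem 11 follows Gavinsky et al. [7].

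### 7.3 Adversarial Transitions

Our learner faces a Markov decision process whose transitions change between rounds. Abbasi-Yadkori et al. [1] studied such processes with full information and related them to learning parities. With one trajectory per round, Tian et al. [15] proved a lower bound $\Omega(\min\{T,\sqrt{2^HT}\})$ for horizon $H$; see also [8]. At $m=1$, Corollary 4(a) is an auction version of that bound.

Schlisselberg, Lancewicki and Mansour [12] characterise the regret when the transitions are seen either along one trajectory or in full. It is exponential in the horizon in the first case and polynomial in the second. We know of no earlier tight trade-off for an intermediate number of trajectories, in the dollar auction or in those models.

## 8. CONCLUSIONS

We determined, up to constants in the exponent, how queries reduce the coefficient of $\sqrt T$ for both kinds of chosen query, and the learning time at fixed accuracy for transcripts. The bounds match when the budget is comparable to the stake.

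Several gaps remain. The dependence on a vanishing $\varepsilon$ is settled only in the range of Corollary 8(b). For outcomes, the exponent of the learning time is known only up to a factor $O(\ln b)$. Our upper bounds rely on the opponent's strategy depending only on the standing bids, and our algorithms are not computationally efficient.

## APPENDIX

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $s,\ b$ | Stake and budget |
| $m,\ T$ | Plays seen per round, number of rounds |
| $U^{\rm tr},\ U^{\rm out}$ | Minimax regret with transcripts, with outcomes |
| $T_\varepsilon(m),\ C(m)$ | Learning time, coefficient of $\sqrt T$ |
| $\Gamma(f)$ | Entries of the opponent's table consulted against $f$ |
| $n,\ w,\ \delta$ | Number of blocks, block width, exit probability |
| $\kappa,\ \chi_\kappa$ | A key and its parity sign |
| $\Lambda,\ L,\ k,\ h$ | Accuracy parameter, segment size, plays per stage, stopping threshold |
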